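\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\fa}{{\rm fast}}
\newcommand{\slo}{{\rm slow}}

\title{Worst-case consensus time of two populations\\ with time-delayed coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Hegselmann--Krause model of Cicolani and Pignotti, in which two populations communicate through their leaders with a constant delay $\tau$. The influence functions range over all continuous functions between given positive bounds, with at least one of them free to vary. For opinions in dimension at least two, we prove that the worst consensus time is $\exp(\gamma\tau+O(\log\tau))$ as $\tau\to\infty$, and we determine the exponent $\gamma>0$. The upper bound holds in every dimension. For scalar opinions and common bounds, an explicit example gives an exponential lower bound with a possibly smaller exponent.
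\end{abstract}

\section{Introduction}

The Hegselmann--Krause model \cite{HK} describes agents who move their opinions towards those of others. When the influence is positive, a delay in the transmission of opinions does not prevent consensus, however long it is \cite{Has,ConP}; see \cite{RC} for the second-order model. Related results cover incomplete networks \cite{CCP,COP}, leader--follower systems \cite{ChCP,Cic} and reaction delays \cite{CHP}.

The rates obtained for long delays, for instance in \cite{ConP,CCP}, are exponentially small in the delay. This might seem an artifact of Gr\"onwall's inequality, since a linear equation with constant coefficients and a long delay behaves like a diffusion, on a polynomial time scale \cite{Koz}. In this paper we show that the exponential loss is real for the two-population model of Cicolani and Pignotti \cite{CP}, and we find the best dimension-independent exponent.

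The populations have opinions $x_1,\dots,x_N\in\RR^d$ and $y_1,\dots,y_M\in\RR^d$, with $M\le N$. The first $k$ and the first $h$ agents, respectively, are \emph{leaders}, where $1\le k<N$ and $1\le h<M$. The others are \emph{followers}. Writing $z^\tau(t)=z(t-\tau)$, the model is
\begin{equation}\label{model}
\begin{aligned}
\dot x_i&=\frac{\sum_{j\ne i}\psi(x_i,x_j)(x_j-x_i)+\sum_{j\le h}\phi(x_i,y_j^\tau)(y_j^\tau-x_i)}{N+h-1},&& i\le k,\\
\dot x_i&=\frac{\sum_{j\ne i}\psi(x_i,x_j)(x_j-x_i)}{N-1},&& i>k,\\
\dot y_i&=\frac{\sum_{j\ne i}\psi^*(y_i,y_j)(y_j-y_i)+\sum_{j\le k}\phi^*(y_i,x_j^\tau)(x_j^\tau-y_i)}{M+k-1},&& i\le h,\\
\dot y_i&=\frac{\sum_{j\ne i}\psi^*(y_i,y_j)(y_j-y_i)}{M-1},&& i>h.
\end{aligned}
\end{equation}
Continuous initial data are given on $[-\tau,0]$ for the leaders, and at time $0$ for the followers. The coefficients of the opinion differences are called \emph{weights}. Let $d(t)$ be the diameter of the set of all opinions at time $t$. Let $D(t)$ be the diameter of this set together with the leaders' opinions on $[t-\tau,t]$.

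For each $f\in\{\psi,\psi^*,\phi,\phi^*\}$ fix numbers $0<\underline f\le\overline f$, and put $\Gamma=\min_f\underline f$, $\Lambda=\max_f\overline f$. Throughout, we assume that
\begin{equation}\label{nondeg}
\underline f<\overline f\quad\text{for at least one }f.
\end{equation}

\begin{Definition}
The four influence functions are \emph{admissible} if they are continuous on $\RR^d\times\RR^d$ and satisfy $\underline f\le f\le\overline f$. The \emph{worst-case consensus time} $T(\tau)$ is the supremum of the times $t$ at which $d(t)\ge D(0)/2>0$ for some classical solution of \eqref{model} with admissible influence functions.
\end{Definition}

The consensus theorem of \cite{CP} rests on a contraction by a factor $1-\Gamma_1$ in time $6\tau$, where $\Gamma_1\le\frac1{8N^4}(\Gamma/\Lambda)^4e^{-6\Lambda\tau}$ \cite[Lemma 2.4]{CP}. The later estimate for general networks \cite[Proposition 2.8]{CCP} gives exponential consensus. For a network of depth three, such as this one, its contraction constant contains the factor $e^{-10\Lambda\tau}$. We know of no corresponding lower bound on the consensus time.

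Our main result, Theorem \ref{main}, is that for $d\ge2$ and large $\tau$
\begin{equation}\label{twosided}
c\,\tau\,e^{\gamma\tau}\le T(\tau)\le C\,\tau^{5/2}e^{\gamma\tau},
\end{equation}
with $\gamma$ given by \eqref{gamma}. The upper bound also holds for $d=1$. The exponent always satisfies $0<\gamma<\Lambda/2$. It is positive even when the delayed coupling has constant weights, as in the simulations of \cite{CP}, and only the undelayed influence inside one population is nonlinear. If all four functions have the same fixed bounds $\Gamma<\Lambda$, then $\gamma$ is of order $kh/N^2$. In that case an explicit example gives an exponent of the same order for $d=1$ (Theorem \ref{scalar}).

The influence functions in our examples depend on both opinions, as \cite{CP} allows, and not only on their distance. Those giving \eqref{twosided} are smooth and are chosen depending on $\tau$. For $d\ge2$ we also show that continuous functions independent of $\tau$ can defeat any prescribed subexponential bound (Corollary \ref{fixed}).

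Exponentially long square-wave transients are known for bistable delay equations \cite{GPM,PGMP}, where the two plateaus are isolated stable equilibria. Our slow solutions have a similar shape, although in \eqref{model} every consensus state is an equilibrium and all interactions are attractive. The upper bound uses the classical duality between averaging and random walks (see e.g.\ \cite{EPP}), together with a crossing argument for two walks.

Section \ref{Prel} defines $\gamma$ and collects the lemmas. Section \ref{cons} proves \eqref{twosided}. Section \ref{ex} gives the scalar example and discusses the number of leaders.

\section{Preliminaries}\label{Prel}

Positive constants $c,C,c_0,\dots$ depend only on $N,M,k,h$ and the bounds $\underline f,\overline f$. By \cite[Lemma 2.1]{CP}, opinions stay in the convex hull of the initial data. Hence $D$ is nonincreasing, and clearly $d(t)\le D(t)$. Set
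\[
\alpha=\frac{N-k}{N+h-1},\qquad\beta=\frac k{N-1},\qquad\varepsilon=\frac h{N+h-1},
\]
and define $\alpha^*,\beta^*,\varepsilon^*$ by exchanging $(N,k)$ with $(M,h)$. In the first population, let $a$ be the total weight a leader gives to the followers, $b$ the total weight a follower gives to the leaders, and $g$ the total weight a leader gives to the other population. Then
\begin{equation}\label{box}
\alpha\underline\psi\le a\le\alpha\overline\psi,\qquad
\beta\underline\psi\le b\le\beta\overline\psi,\qquad
\varepsilon\underline\phi\le g\le\varepsilon\overline\phi .
\end{equation}
We call $(a,b,g)=(\alpha\underline\psi,\beta\overline\psi,\varepsilon\overline\phi)$ the \emph{fast} values and $(\alpha\overline\psi,\beta\underline\psi,\varepsilon\underline\phi)$ the \emph{slow} values. The same notation, with stars, applies to the second population. Define
\[
H(\lambda;a,b,g)=1+\frac\lambda g\Big(1+\frac a{b+\lambda}\Big),
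\]
and let $P_\fa(\lambda)$ and $P_\slo(\lambda)$ be the product $H(\lambda;a,b,g)H(\lambda;a^*,b^*,g^*)$ at the fast and at the slow values.

The function $H$ has one zero in $(-b,0)$ and one below $-b$. Let $-\mu_0$ be the largest zero of $P_\fa$. Since $H'(0)=(1+a/b)/g$, assumption \eqref{nondeg} gives $P_\fa'(0)<P_\slo'(0)$. For $r$ strictly between these two numbers, let $\mu(r)\in(0,\mu_0)$ and $\theta(r)>0$ solve
\begin{equation}\label{roots}
P_\fa(-\mu)=e^{-\mu r},\qquad P_\slo(\theta)=e^{\theta r}.
\end{equation}
The exponent is
\begin{equation}\label{gamma}
\gamma:=\max_{P_\fa'(0)<r<P_\slo'(0)}\ \frac{\mu(r)\,\theta(r)}{\mu(r)+\theta(r)} .
\end{equation}

These quantities have a probabilistic meaning. Consider a Markov chain that jumps from $L$ to $F$ at rate $a$, from $F$ to $L$ at rate $b$, and is killed at $L$ at rate $g$. Conditioning on the first jump shows that its lifetime, starting from $L$, has Laplace transform $1/H$. The lifetime is thus a mixture of two exponential laws. Let $S_\fa$ be the sum of two independent lifetimes, one for each population, at the fast values, and define $S_\slo$ likewise. Their Laplace transforms are $1/P_\fa$ and $1/P_\slo$.

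\begin{Lemma}\label{tails}
The equations \eqref{roots} have unique solutions, the maximum in \eqref{gamma} is attained, and $0<\gamma<\mu_0$. Moreover, there are constants $0<v_-<v_+$ and $c_1>0$ such that, for every $J\ge1$, the sums $\Sigma_\fa,\Sigma_\slo$ of $J$ independent copies of $S_\fa,S_\slo$ satisfy
\[
\min\big\{\PP(\Sigma_\fa\ge Jv_+),\ \PP(\Sigma_\slo\le Jv_-)\big\}\ge\pi_J:=c_1J^{-1/2}e^{-\gamma(v_+-v_-)J}.
\]
\end{Lemma}

\begin{proof}
The function $\Phi_+(\mu)=\log\EE e^{\mu S_\fa}$ is strictly convex on $[0,\mu_0)$ and tends to $+\infty$ at $\mu_0$. The function $\Phi_-(\theta)=-\log\EE e^{-\theta S_\slo}$ is strictly concave and is $o(\theta)$ at infinity. Both vanish at $0$, with derivatives $P_\fa'(0)$ and $P_\slo'(0)$.

The equations \eqref{roots} read $\Phi_+(\mu)=r\mu$ and $\Phi_-(\theta)=r\theta$. So they have unique positive solutions, which are smooth in $r$, and
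\[
0<v_-:=\Phi_-'(\theta)<r<v_+:=\Phi_+'(\mu).
\]
At one end of the interval of $r$ we have $\mu\to0$, and at the other $\theta\to0$. Hence the maximum is attained. Differentiating the equations gives
\[
\frac{d}{dr}\Big(\frac1\mu+\frac1\theta\Big)=-\frac1{\mu(v_+-r)}+\frac1{\theta(r-v_-)} .
\]
At a maximizer, therefore, $\mu(v_+-r)=\theta(r-v_-)=:I$, and it follows that $I=\gamma(v_+-v_-)$.

The tail estimate is the standard one of Bahadur and Ranga Rao \cite{BR}. Tilt the law of $S_\fa$ by the density $e^{\mu S_\fa-\mu r}$. The tilted law $\widetilde\PP$ has mean $v_+$, positive variance and finite third moment. For $K>0$,
\[
\PP(\Sigma_\fa\ge Jv_+)\ge e^{-JI-\mu K}\,\widetilde\PP(0\le\Sigma_\fa-Jv_+\le K).
\]
If $K$ is a large constant, the Berry--Esseen theorem bounds the last probability below by $cJ^{-1/2}$ for large $J$. For $S_\slo$, use the density $e^{\theta r-\theta S_\slo}$ and the interval $[-K,0]$. For the finitely many remaining $J$, both probabilities are positive.
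\end{proof}

From now on $r,\mu,\theta,v_\pm$ denote the values at a fixed maximizer.

Fix a solution of \eqref{model} and regard its weights as given functions of time. A \emph{scalar solution} is a real-valued solution $(u_p)$ of the resulting linear system, where $p$ ranges over all agents. Every affine function of the opinions is a scalar solution.

\begin{Lemma}\label{local}
Let $w\ge0$ be a scalar solution and $c_0=e^{-\Lambda}\min\{1,\Gamma/(2N)\}$. If $p,q$ belong to the same population and $t\ge1$, then $w_p(t)\ge c_0w_q(t-1)$. If they are leaders of different populations and $t\ge\tau+1$, then $w_p(t)\ge c_0w_q(t-\tau-1)$.
\end{Lemma}

\begin{proof}
The weights of each agent sum to at most $\Lambda$, so $e^{\Lambda t}w_q(t)$ is nondecreasing for $t\ge0$. This settles the case $p=q$. Each weight is at least $\Gamma/(2N)$. So for $p\ne q$ we have $\dot w_p\ge-\Lambda w_p+\frac\Gamma{2N}w_q$, with $w_q^\tau$ in place of $w_q$ in the second case. Integrate over $[t-1,t]$.
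\end{proof}

Next we define a \emph{backward walk} on pairs $(p,s)$, where $p$ is an agent and $s$ is a date. Between jumps, $s$ decreases at unit speed. The walk jumps from $p$ to $q$ at a rate equal to the weight that $p$ gives to $q$ at date $s$. A jump inside a population leaves $s$ unchanged, while a jump to the other population lowers $s$ by $\tau$. At negative dates we use the weights at date $0$.

The linear system says exactly that the generator of this walk annihilates $(p,s)\mapsto u_p(s)$ for $s>0$. Thus a scalar solution evaluated along the walk, and stopped when $s\le0$, is a bounded martingale.

Let $S_1,S_2,\dots$ be the durations of the successive stays of the walk in the two populations. They do not include the drops by $\tau$.

\begin{Lemma}\label{dom}
For a walk started at any leader and any date,
\[
\PP(S_1+\dots+S_{2J}\ge Jv_+)\ge\pi_J,\qquad\PP(S_1+\dots+S_{2J}\le Jv_-)\ge\pi_J .
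\]
\end{Lemma}

\begin{proof}
Every stay begins at a leader. Consider one stay, conditionally on the past. Let $Q_L(x),Q_F(x)$ be the probabilities that the fast two-state chain of that population survives for time $x$, starting from $L$ or $F$. A chain started at $F$ must first pass to $L$, so $Q_F\ge Q_L\ge0$.

At elapsed time $\sigma\in[0,x]$, give the walk the value $Q_L(x-\sigma)$ if it is at a leader, $Q_F(x-\sigma)$ if it is at a follower, and $0$ if the stay has ended. If $a,b,g$ are the current rates, the drift of this process at a leader and at a follower is, respectively,
\[
(a-a_\fa)(Q_F-Q_L)+(g_\fa-g)Q_L,\qquad(b_\fa-b)(Q_F-Q_L).
\]
Both are nonnegative by \eqref{box}. So the stay lasts longer than $x$ with probability at least $Q_L(x)$. With the slow chain the inequalities are reversed.

The stays alternate between the populations. By successive conditioning, $S_1+\dots+S_{2J}$ is stochastically larger than $\Sigma_\fa$ and smaller than $\Sigma_\slo$. Now apply Lemma \ref{tails}.
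\end{proof}

For the lower bound we use solutions in which the leaders of the first population share one opinion $u_L$ and its followers share one opinion $u_F$, and likewise $u_{L^*},u_{F^*}$. These satisfy
\begin{equation}\label{red}
\begin{aligned}
\dot u_L&=a(u_F-u_L)+g(u_{L^*}^\tau-u_L),&\dot u_F&=b(u_L-u_F),\\
\dot u_{L^*}&=a^*(u_{F^*}-u_{L^*})+g^*(u_L^\tau-u_{L^*}),&\dot u_{F^*}&=b^*(u_{L^*}-u_{F^*}).
\end{aligned}
\end{equation}
The next two lemmas show that for $d\ge2$ the six coefficients can be prescribed as functions of time. Let them be smooth on $\RR$ and satisfy \eqref{box} and its starred version. Let $\mathcal S$ be the Fr\'echet space of those $u\in C^\infty([-\tau,\infty);\RR^4)$ that solve \eqref{red} for $t\ge0$.

\begin{Lemma}\label{indep}
Consider a finite family of distinct evaluations $u\mapsto u_p(t)$, $t\ge-\tau$, containing no pair of the form $\{u_F(t),u_{L^*}(t+\tau)\}$ or $\{u_{F^*}(t),u_L(t+\tau)\}$. Then the family is linearly independent on $\mathcal S$.
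\end{Lemma}

\begin{proof}
Choose $t_0<-\tau$ so that none of the times lies in $t_0+\tau\mathbb Z$. Start \eqref{red} at $t_0$, with the followers at $0$ and leader histories $\xi_L,\xi_{L^*}\in C_c^\infty((t_0-\tau,t_0))$. The solution is smooth and restricts to an element of $\mathcal S$.

Let $\mathcal U(t,s)$ be the propagator of the first line of \eqref{red} with $u_{L^*}^\tau$ replaced by $0$. For $p\in\{L,F\}$ and $t\ge t_0$,
\[
u_p(t)=\int_{t_0}^t\mathcal U_{pL}(t,s)\,g(s)\,u_{L^*}(s-\tau)\,ds .
\]
Here $\mathcal U_{LL}(s,s)=1$, $\mathcal U_{FL}(s,s)=0$ and $\partial_t\mathcal U_{FL}(s,s)=b(s)>0$. A similar formula holds for the second population. Iterating the two formulas gives, for every $p$, a finite sum
\[
u_p(t)=\sum_{n\ge1}\int_{t_0-\tau}^{t_0}(t-n\tau-s)_+^{\nu(p,n)}\,K_{p,n}(t,s)\,\xi_{q(p,n)}(s)\,ds .
\]
In it, $q(p,n)$ is the leader of the population reached from $p$ after $n$ changes of population. The exponent $\nu(p,n)$ is $n-1$ if $p$ is a leader and $n$ if $p$ is a follower, and $x_+^0=\mathbf 1_{x>0}$. The function $K_{p,n}$ is smooth, and positive where $s=t-n\tau$. Indeed, the $n$-th kernel is an integral over an $(n-1)$-dimensional simplex of side $t-n\tau-s$, and for a follower $\mathcal U_{FL}$ supplies one more vanishing factor.

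So $u_p(t)$ is represented by a pair of densities on $(t_0-\tau,t_0)$ with exactly one singular point. This is the point $s=t-n\tau$ that lies in the interval. It belongs to the component $q(p,n)$, and the lowest derivative that jumps there has order $\nu(p,n)$.

Two distinct evaluations have the same point, component and order only if they form one of the excluded pairs. Hence, in a nontrivial linear combination, the jump of lowest order at a singular point cannot cancel.
\end{proof}

\begin{Lemma}\label{real}
Let $d\ge2$, $u\in\mathcal S$ and $t_1,\epsilon>0$. There are admissible $C^\infty$ influence functions and a solution of \eqref{model}, with common opinions $U_L,U_F,U_{L^*},U_{F^*}$, such that $|U_p-(u_p,0,\dots,0)|<\epsilon$ up to time $t_1$, initial data included.
\end{Lemma}

\begin{proof}
It suffices to treat $d=2$. We use Whitney's general position argument \cite{W}.

Let $\mathcal B\subset\RR^j$ be a compact box, $j\ge1$. Let $\Psi_z:\mathcal S\to\RR^j$, $z\in\mathcal B$, be linear surjections such that $\Psi_zw$ is jointly continuous and smooth in $z$. We claim that the pairs $(w,w')\in\mathcal S^2$ with $(\Psi_zw,\Psi_zw')\ne0$ for all $z\in\mathcal B$ form an open dense set.

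Openness follows from compactness. Compactness also gives a finite-dimensional $\mathcal E\subset\mathcal S$ on which every $\Psi_z$ is onto. Fix $(w,w')$. The equations $\Psi_z(w+\xi)=\Psi_z(w'+\xi')=0$ define a submanifold of $\mathcal B\times\mathcal E^2$ of dimension $2\dim\mathcal E-j$. Its projection to $\mathcal E^2$ has measure zero, which proves density.

Apply the claim, for $t,s\in[0,t_1]$ with $t\ne s$, to the maps
\begin{gather*}
w_L(t)-w_F(t),\qquad\dot w_L(t),\\
\big(w_L(t)-w_L(s),\,w_F(t)-w_F(s)\big),\qquad\big(w_L(t)-w_F(s),\,w_F(t)-w_L(s)\big),\\
\big(w_L(t)-w_L(s),\,w_{L^*}(t-\tau)-w_{L^*}(s-\tau)\big),
\end{gather*}
and to their analogues for the second population. They are all onto by Lemma \ref{indep}, once $\dot w_L$ is expressed by \eqref{red}. The set $\{t\ne s\}$ is a countable union of compact boxes. By Baire's theorem there is $U\in\mathcal S^2$, arbitrarily close to $(u,0)$, on which none of these maps vanishes.

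The curves $(U_L,U_F)$, $(U_F,U_L)$ and $(U_L,U_{L^*}^\tau)$, for $t\in[0,t_1]$, are then smooth embedded arcs in $\RR^4$, and the first two are disjoint. Set $\psi=a(t)/\alpha$ on the first, $\psi=b(t)/\beta$ on the second, and $\phi=g(t)/\varepsilon$ on the third. Near each point of an arc, the parameter $t$ extends to a smooth function on $\RR^4$. This gives local extensions of $\psi$ and $\phi$ within their bounds. A partition of unity, using the constants $\underline\psi,\underline\phi$ away from the arcs, gives admissible $C^\infty$ functions. Define $\psi^*,\phi^*$ in the same way.

Agents with equal opinions exert no pull on each other, so $U$ solves \eqref{model} on $[0,t_1]$. After time $t_1$ we continue it as the unique solution of \eqref{model}.
\end{proof}

\section{The consensus time}\label{cons}

\begin{Theorem}\label{main}
Assume \eqref{nondeg} and let $\gamma$ be given by \eqref{gamma}.
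\begin{enumerate}
\item[(i)] For $d\ge1$ and $\tau\ge1$, every solution of \eqref{model} with admissible influence functions satisfies
\[
d(t)\le2D(0)\exp\big(-c\,\tau^{-5/2}e^{-\gamma\tau}\,t\big),\qquad t\ge0 .
\]
\item[(ii)] For $d\ge2$ and every sufficiently large $\tau$, there are admissible $C^\infty$ influence functions and a solution such that $d(t)\ge D(0)/2>0$ at some time $t\ge c\,\tau e^{\gamma\tau}$.
\end{enumerate}
In particular, \eqref{twosided} holds for $d\ge2$ and large $\tau$.
\end{Theorem}

\begin{proof}
Steps 1 and 2 prove (i), and Steps 3 and 4 prove (ii).

\emph{Step 1: reduction to one leader.} Set
\[
J=\Big\lceil\frac{\tau+1}{v_+-v_-}\Big\rceil,\qquad t_*=J(2\tau+v_-)+2\tau+3,\qquad\delta=\frac{c_0^3\pi_J}4 .
\]
Then $t_*\le C\tau^2$ and $c\tau^{-1/2}e^{-\gamma\tau}\le\delta\le1/4$. We claim that
\begin{equation}\label{contr}
D(t_*)\le(1-\delta)D(0).
\end{equation}
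Iterating \eqref{contr} gives $d(t)\le e^{\delta}e^{-\delta t/t_*}D(0)$, and hence (i).

Suppose \eqref{contr} fails. Project the opinions on a direction realizing $D(t_*)$ and normalize. We obtain a scalar solution $0\le u\le1$, agents $p,q$ and times $t,t'\in[t_*-\tau,t_*]$ with
\[
1-u_p(t)<\delta,\qquad u_q(t')<\delta .
\]
Exchanging the roles of $u$ and $1-u$ if necessary, assume $t\ge t'$.

Let $o$ be a leader in the population of $q$. By Lemma \ref{local}, $u_o(t'-1)<\delta/c_0$. If $p$ is in the same population, then also $1-u_o(t-1)<\delta/c_0$. Otherwise two applications of the lemma give $1-u_o(t-\tau-2)<\delta/c_0^2$. In both cases, after possibly exchanging $u$ and $1-u$ again, there are times $t_A,t_B$ with
\[
J(2\tau+v_-)+1\le t_B\le t_A\le t_B+\tau+1
\]
and
\[
u_o(t_A)<\frac{c_0\pi_J}4,\qquad1-u_o(t_B)<\frac{c_0\pi_J}4 .
\]

\emph{Step 2: two paths must cross.} Start a backward walk at $(o,t_A)$. By the maximal inequality for nonnegative martingales, $u$ reaches $c_0/2$ along the stopped walk with probability at most $\pi_J/2$. By Lemma \ref{dom}, there is therefore a path $A$ along which $u<c_0/2$ at all positive dates, and whose first $2J$ stays total at least $Jv_+$. In the same way, there is a path $B$ from $(o,t_B)$ along which $1-u<c_0/2$ at all positive dates, and whose first $2J$ stays total at most $Jv_-$. We may take all stays to have positive length.

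Let $A_n$ be $t_A$ minus the total duration of the first $n$ stays of $A$, and define $B_n$ likewise. During its $n$-th stay, $A$ passes through all dates in $(A_n,A_{n-1})-(n-1)\tau$, and similarly for $B$. The $n$-th stays of the two paths are in the same population. We have $A_0\ge B_0$, while the choice of $J$ gives
\[
A_{2J}\le t_A-Jv_+\le t_B-Jv_-\le B_{2J}.
\]
For the first $n\ge1$ with $A_n\le B_n$, we get $(B_n,B_{n-1})\subset(A_n,A_{n-1})$. So at some common date $s\ge B_{2J}-2J\tau\ge1$, the paths are at agents $p',q'$ of the same population. There $u_{p'}(s)+(1-u_{q'}(s))<c_0$. But Lemma \ref{local} gives
\[
u_{p'}(s)+\big(1-u_{q'}(s)\big)\ge c_0u_{q'}(s-1)+c_0\big(1-u_{q'}(s-1)\big)=c_0 .
\]
This contradiction proves \eqref{contr}.

\emph{Step 3: periodic coefficients and a barrier.} We build a solution in which the two populations exchange opinions once in each period of length $\ell:=\tau+r/2$. Put $\ell_1=\gamma\ell/\mu$, so that
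\[
\mu\ell_1=\theta(\ell-\ell_1)=\gamma\ell ,
\]
and let $\tau$ be large. Choose smooth $\ell$-periodic coefficients in \eqref{red}, within their bounds, that take the fast values on $[1,\ell_1-1]$ and the slow values on $[\ell_1+1,\ell-1]$.

Call \emph{shifted system} the system \eqref{red} with each delayed term evaluated at $s+r/2$ instead of $s-\tau$. For constant coefficients, $K_pe^{\lambda s}$ solves it if
\[
K_F=\frac{b}{b+\lambda}K_L,\qquad K_{L^*}e^{\lambda r/2}=H(\lambda;a,b,g)K_L,
\]
and the same relations hold with the populations exchanged. By \eqref{roots} and $\mu<\mu_0$, there are positive solutions $K_pe^{-\mu s}$ for the fast values and $K_p'e^{\theta s}$ for the slow values. Normalize them, independently of $\tau$, so that $K_p\ge e^\mu$ and $K_p'\ge e^\theta$ for all $p$.

Fix a smooth $\chi:\RR\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, and set
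\[
V_p(s)=\big(1-\chi(s-\ell_1)\big)K_pe^{-\mu s}+\chi(s-\ell_1)K_p'e^{\theta(s-\ell)} .
\]
Then $V_p(s)\ge1$ for $s\le1$ and for $s\ge\ell-1$. Let $R(s)$ be the largest absolute error made by $V$ in the four equations of the shifted system. On $[1,\ell-1]$, $R$ vanishes unless $|s-\ell_1|\le1+r/2$. On that interval every term is $O(e^{-\gamma\ell})$. Hence
\[
\rho:=\int_1^{\ell-1}R(s)\,ds\le Ce^{-\gamma\tau},\qquad V_p(\ell_1)\le Ce^{-\gamma\tau}.
\]

\emph{Step 4: comparison.} Take smooth data in $[0,1]$ with $u_L=0$ and $u_{L^*}=1$ on $[1-\tau,-1]$. Let both equal $1/2$ near $-\tau$ and near $0$, and let $u_F=u_{F^*}=1/2$ on $[-\tau,0]$. The solution $u$ of \eqref{red} is constant near time $0$, so $u\in\mathcal S$. It takes values in $[0,1]$.

For even $n$ let
\[
w^n(s)=(1-u_L,\,1-u_F,\,u_{L^*},\,u_{F^*})(n\ell+s),
\]
and for odd $n$ let $w^n(s)=(u_L,u_F,1-u_{L^*},1-u_{F^*})(n\ell+s)$. Since $n\ell+s-\tau=(n-1)\ell+s+r/2$, for $n\ge0$ the function $w^n$ solves \eqref{red} with the delayed terms replaced by the corresponding components of $w^{n-1}(s+r/2)$. We claim that
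\begin{equation}\label{ind}
w_p^n(s)\le V_p(s)+(n+1)\rho,\qquad s\ge1,\ n\ge0 .
\end{equation}
The same inequality holds for $n=-1$, for the leaders and $s\ge1+r/2$. Indeed, there $w_p^{-1}(s)=0$ if $s\le\ell-1$, and $V_p(s)\ge1$ otherwise.

Assume the inequality for $n-1$. It is trivial for $n$ when $s=1$ or $s\ge\ell-1$. On $[1,\ell-1]$, the differences $\Delta_p=w_p^n-V_p$ satisfy
\[
\dot\Delta_L\le a(\Delta_F-\Delta_L)+g(n\rho-\Delta_L)+R,\qquad\dot\Delta_F\le b(\Delta_L-\Delta_F)+R,
\]
and likewise with stars. This system is cooperative, and $n\rho+\int_1^sR$ is a supersolution in both components. This proves \eqref{ind}.

It follows that
\[
|u_L-u_{L^*}|(n\ell+\ell_1)\ge1-C(n+1)e^{-\gamma\tau}.
\]
The right side is at least $3/4$ for $n=\lfloor ce^{\gamma\tau}\rfloor$ with $c$ small. Apply Lemma \ref{real} with $t_1=n\ell+\ell_1$ and $\epsilon=1/20$. The resulting solution of \eqref{model} has $0<D(0)\le1.1$ and $d(t_1)\ge0.65$, which proves (ii).
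\end{proof}

\begin{Remark}\rm
Part (i) uses the bounds only along the solution. It therefore applies to all the solutions considered in \cite{CP}, with the bounds taken on the convex hull of the initial data, and enlarged if \eqref{nondeg} fails. Part (ii) allows $\phi$, $\phi^*$ and $\psi^*$ to be constant. The slowness is then caused by the followers of the first population, who hold back their leaders more strongly at the start of each change of opinion than at its end.
\end{Remark}

\begin{Corollary}\label{fixed}
Let $d\ge2$, assume \eqref{nondeg}, and let $\Upsilon(\tau)=o(\tau)$. There are admissible influence functions, independent of $\tau$, with the following property. For every large integer $\tau$, some solution with data in the unit ball satisfies $d(t)\ge D(0)/2>0$ at a time $t\ge e^{\Upsilon(\tau)}$.
\end{Corollary}

\begin{proof}
For $j\ge1$, apply Theorem \ref{main}(ii) with the bounds $\underline f$ and $\underline f+(\overline f-\underline f)/j$. The exponent is positive, so the time obtained exceeds $e^{\Upsilon(\tau)}$ for $\tau\ge n_j$, where we take the integers $n_j$ increasing. For each integer $\tau\in[n_j,n_{j+1})$, let $f_\tau$ be the influence functions of this example.

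Choose disjoint balls $\mathcal B_\tau$ inside the unit ball. Translate and dilate each example, together with its influence functions, so that the solution stays in the ball concentric with $\mathcal B_\tau$ of half the radius. Let $0\le\chi_\tau\le1$ be smooth, supported in $\mathcal B_\tau$, and equal to $1$ on the smaller ball. Define
\[
f(x,y)=\underline f+\sum_\tau\chi_\tau(x)\big(f_\tau(x,y)-\underline f\big).
\]
The terms have disjoint supports and tend to zero uniformly. So these functions are admissible, and each example solves \eqref{model} with them.
\end{proof}

In this corollary the initial spread $D(0)$ tends to zero as $\tau\to\infty$.

\section{A scalar example and the number of leaders}\label{ex}

In this section all four pairs of bounds equal $\Gamma<\Lambda$. We give an explicit slow system for $d=1$. In it, each agent pays more attention to opinions that are more extreme, on its own side, than the one it holds. Set
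\[
m=\frac{\Gamma+\Lambda}2,\qquad\kappa=\frac{(\Lambda-\Gamma)kh}{8N^2},\qquad\omega_\psi=\frac\kappa\beta,\qquad\omega_\phi=\frac{\kappa(\alpha+\beta)}{\beta\varepsilon},
\]
and define $\omega_{\psi^*},\omega_{\phi^*}$ with stars. Let $[x]$ be the point of $[-1,1]$ nearest to $x$. For $\eta>0$ take
\begin{equation}\label{bias}
f(x,y)=m+\omega_f\,[x]\tanh\frac{y-x}\eta,\qquad f\in\{\psi,\psi^*,\phi,\phi^*\}.
\end{equation}
We have $\alpha,\beta,\varepsilon\le1$ and $\beta\varepsilon\ge kh/(2N^2)$, also with stars. Hence $\omega_f\le(\Lambda-\Gamma)/2$, and these functions are admissible.

Let $\lambda_f=\kappa^{-1}\operatorname{artanh}(\omega_f/m)$, and now put $\ell=\tau+(\lambda_\phi+\lambda_{\phi^*})/2$. Let $Z_L$ be the $2\ell$-periodic function equal to $\kappa(\ell/2-|t|)$ on $[-\ell,\ell]$, and set
\[
Z_F(t)=Z_L(t-\lambda_\psi),\quad Z_{L^*}(t)=Z_L(t+\tau+\lambda_\phi),\quad Z_{F^*}(t)=Z_{L^*}(t-\lambda_{\psi^*}).
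\]
Then
\begin{equation}\label{lags}
Z_{L^*}(t-\tau)=Z_L(t+\lambda_\phi),\qquad Z_L(t-\tau)=Z_{L^*}(t+\lambda_{\phi^*}).
\end{equation}

\begin{Theorem}\label{scalar}
Let $d=1$, $\tau\ge1$ and $0<\eta\le e^{-\kappa\tau}$. Consider \eqref{model} with the influence functions \eqref{bias}, and give the agents of each class $p\in\{L,F,L^*,F^*\}$ the initial data $\tanh Z_p$. Their common opinion $u_p$ satisfies
\[
|u_p(t)-\tanh Z_p(t)|\le C(1+t)^2e^{-\kappa\tau},\qquad t\ge0 .
\]
Consequently $T(\tau)\ge c\,e^{\kappa\tau/2}$ for large $\tau$.
\end{Theorem}

\begin{proof}
By uniqueness, agents in the same class keep equal opinions. Let
\[
G_f(x,y)=m(y-x)+\omega_f[x]\,|y-x|,
\]
which is increasing in $y$ and odd in $(x,y)$. Define
\[
\mathcal R_L[u]=\alpha G_\psi(u_L,u_F)+\varepsilon G_\phi(u_L,u_{L^*}^\tau),\qquad\mathcal R_F[u]=\beta G_\psi(u_F,u_L),
\]
and likewise with stars. Since $z(1-\tanh z)\le1$ for $z\ge0$, we have
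\begin{equation}\label{err}
|\dot u_p-\mathcal R_p[u]|\le\Lambda\eta .
\end{equation}

\emph{Step 1: exact fronts.} The addition formula for $\tanh$ gives
\begin{equation}\label{ident}
G_f\big(\tanh z,\tanh(z\pm\kappa\lambda_f)\big)=\pm\omega_f(1-\tanh^2z).
\end{equation}
Fix constants $\zeta\in[0,1]$ and $E\ge0$, and put $X_p=\tanh(Z_p-\zeta)$. Note that $\beta\omega_\psi=\kappa=\varepsilon\omega_\phi-\alpha\omega_\psi$. So \eqref{lags} and \eqref{ident} give
\[
\mathcal R_p[X]=\dot Z_p(1-X_p^2)
\]
whenever $t$ is at distance more than $\max_f\lambda_f$ from the corners of $Z_p$.

At all times, the arguments of $\tanh$ occurring in $\mathcal R_p[X]$ differ by a bounded amount. Hence the opinion differences in it are $O(1-X_p^2)$. Near the corners $|Z_p|\ge\kappa\ell/2-C$, so there $1-X_p^2\le Ce^{-\kappa\tau}$. Finally, subtracting $E$ from all opinions changes only the factor $[x]$, and by at most $E$. Thus, with left derivatives at the corners,
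\begin{equation}\label{sub}
\mathcal R_p[X-E]\ge(\dot Z_p-C_1E)(1-X_p^2)-C_1e^{-\kappa\tau}\quad\text{for all }t.
\end{equation}

\emph{Step 2: comparison.} We shift and lower the fronts, in the manner of Fife and McLeod \cite{FM}. Let $\rho=(C_1+2\Lambda)e^{-\kappa\tau}$ and
\[
E(t)=\rho(1+t_+),\qquad\zeta(t)=C_1\int_0^{t_+}E,\qquad W_p=\tanh(Z_p-\zeta)-E .
\]
Since $E$ and $\zeta$ are nondecreasing, replacing their delayed values by their current values can only decrease $\mathcal R_p[W]$. So, for $t>0$ and as long as $\zeta(t)\le1$, \eqref{sub} gives
\[
\dot W_p\le\mathcal R_p[W]-2\Lambda e^{-\kappa\tau}<\mathcal R_p[W]-\Lambda\eta .
\]
The initial data lie strictly above $W$. At a first time where $u_p=W_p$ for some $p$, monotonicity gives $\mathcal R_p[u]\ge\mathcal R_p[W]$. Then \eqref{err} gives $\dot u_p>\dot W_p$, which is impossible. Hence $u_p>W_p$ as long as $\zeta\le1$.

The same argument applies to $-u$ and $-Z$. Therefore $|u_p-\tanh Z_p|\le\zeta+E$ as long as $\zeta\le1$. Afterwards $|u_p-\tanh Z_p|\le2\le2\zeta$. This proves the estimate.

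At the times $n\ell$ we have $|\tanh Z_L-\tanh Z_{L^*}|\ge2-Ce^{-\kappa\tau}$, while $D(0)\le2$. So for large $\tau$ we get $d(n\ell)\ge D(0)/2$ whenever $n\ell\le ce^{\kappa\tau/2}$, which gives the bound on $T(\tau)$.
\end{proof}

The proof also applies with $\operatorname{sgn}(y-x)$ in place of $\tanh((y-x)/\eta)$. The influence functions then jump across the diagonal, but they do not depend on $\tau$, and the right-hand side of \eqref{model} is still locally Lipschitz.

\begin{Corollary}\label{leaders}
For common bounds $\Gamma<\Lambda$ and every $d\ge1$,
\[
\frac{\Lambda-\Gamma}{16}\,\frac{kh}{N^2}\le\liminf_{\tau\to\infty}\frac{\log T(\tau)}\tau\le\limsup_{\tau\to\infty}\frac{\log T(\tau)}\tau\le\gamma<\min\Big\{\frac\Lambda2,\ \frac{2\Lambda^2}\Gamma\,\frac{kh}{N^2}\Big\}.
\]
The last two inequalities hold for all bounds satisfying \eqref{nondeg}.
\end{Corollary}

\begin{proof}
The scalar example embeds in every dimension. In view of Theorems \ref{main} and \ref{scalar}, only the last inequality needs proof. For the fast values of the first population, $\mu_0<b$ and $H(-\mu_0;a,b,g)\ge0$. Hence
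\[
\gamma<\mu_0\le\frac{gb}{a+b}\le\min\Big\{\varepsilon\Lambda,\ \frac{\Lambda^2}\Gamma\,\frac{\varepsilon\beta}{\alpha+\beta}\Big\}.
\]
Now $\varepsilon\le1/2$. Also $\alpha+\beta\ge N/(N+h-1)$, so $\varepsilon\beta/(\alpha+\beta)\le kh/(N(N-1))\le2kh/N^2$.
\end{proof}

On the basis of simulations, \cite{CP} recommends concentrating influence on a few decision-makers. Corollary \ref{leaders} gives a different reason to keep the leading groups small, valid for two-way coupling and long delays. For fixed $\Gamma<\Lambda$, the worst-case exponent is comparable to $kh/N^2$, where $kh$ is the number of links between the populations. Multiplying this number by a large enough factor therefore makes the worst case exponentially slower.

We have not determined the power of $\tau$ in \eqref{twosided}, the exact exponent for $d=1$, or the worst case among influence functions that depend only on the distance between opinions.

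\end{document}
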